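# ROUND-OFF ERROR ANALYSIS OF THE CONJUGATE GRADIENT METHOD: MONOTONICITY OF THE ERROR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the conjugate gradient method (CG) of Hestenes and Stiefel [5] for a system $Ax=b$ with a symmetric positive definite matrix $A$ and solution $\hat x$. For an iterate $x_i$ we write $e_i:=\hat x-x_i$ and $F_i:=(e_i,Ae_i)$. As in Bollen [2], $\|e_i\|$ is the *error* and $F_i^{1/2}$ is the *natural error*. The method is designed to reduce the natural error, but in exact arithmetic it also reduces the error. If $p_i$ is the search direction, then by [5, Section 6]

$$\|e_i\|^2-\|e_{i+1}\|^2=w_i(F_i+F_{i+1}),\qquad w_i:=\frac{(p_i,p_i)}{(p_i,Ap_i)}. \tag{1}$$

The classical proof uses finite termination and the mutual orthogonality of all residuals. Round-off destroys both. We determine how long (1), and with it the monotonicity of the error, nevertheless survives.

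For the gradient method this question was treated in [2, Proposition 4]. Let $\varepsilon$ be the machine precision and $\kappa:=\|A\|\|A^{-1}\|$. If $\varepsilon\kappa$ is small, the error of that method decreases in every step until the natural error is of order $\varepsilon\kappa^{1/2}\|A\|^{1/2}\|x_i\|$. By then the error is at most of the order of the *inherent error* $\varepsilon\kappa\|x_i\|$.

For CG, the step-wise results of Bollen [1] and of Strakoš and Tichý [11] concern the natural error. Formula (1) is used for estimating the error in [11]; see also [7]. Greenbaum [3] relates the computed recurrences to exact CG for a larger matrix with clustered eigenvalues, and approximate monotonicity is inferred from this analogy in [4]. That theory, like the later analyses [9], [10], needs a precision that depends on $\kappa$ and on the number of steps. A weaker, "almost monotone" behavior is discussed in [12]. We know of no earlier theorem that locates the level down to which the error of the computed CG iterates decreases in every step.

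We use the rounding model of [2], without underflow or overflow. Let $u$ be the relative accuracy of the vector operations, defined in Subsection 3.1, and put

$$\ell:=\log(1/u),\qquad \delta:=u\ell,\qquad X:=\|\hat x\|+\|x_0\|.$$

We assume that $u$ is below a numerical constant. Nothing is assumed about $\kappa$ or about orthogonality. The results are as follows.

(i) The error decreases step-wise linearly until the natural error has fallen to a constant multiple of
$$\Lambda:=\min(\delta\kappa,\ \delta^{1/2})\,\|A\|^{1/2}X. \tag{2}$$
Until then (1) holds with relative error $O(\Lambda/F_i^{1/2})$, however many steps have been taken.

(ii) Apart from the logarithm, the dependence of (2) on $\varepsilon$ and $\kappa$ is sharp, even in binary arithmetic with rounding to nearest. The error can increase while it is still of the order of $\kappa^{1/2}$ times the inherent error. So the result of [2] does not carry over to CG.

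(iii) Up to a step at which the error is $O(\delta\kappa X)$, all increases of the squared error add up to $O(\ell(\delta\kappa X)^2)$.

(iv) Until the natural error is of order $\delta\kappa\|A\|^{1/2}X$, all the norms $\|A^{\nu}e_i\|$, $0\le\nu\le\frac12$, decrease step-wise linearly.

We analyze the usual form of the algorithm.

**Conjugate Gradient Method** (CG)

Choose $x_0$; $\ r_0:=b-Ax_0$; $\ p_0:=r_0$. For $i=0,1,\dots$, while $r_i\ne0$:

$$\begin{aligned}
a_i&:=(r_i,r_i)/(p_i,Ap_i),\\
x_{i+1}&:=x_i+a_ip_i,\qquad r_{i+1}:=r_i-a_iAp_i,\\
b_i&:=(r_{i+1},r_{i+1})/(r_i,r_i),\qquad p_{i+1}:=r_{i+1}+b_ip_i .
\end{aligned} \tag{3}$$

As in [1], [2] and [11], we use only relations between consecutive steps. In Section 2 we exhibit quantities that a CG step conserves from an arbitrary state. Subsection 3.1 fixes the conventions. In Subsection 3.2 we bound the drift of the conserved quantities and prove the basic theorem. Subsection 3.3 contains (i), (iii) and (iv), Subsection 3.4 contains (ii), and Section 4 gives some remarks. Vector norms are Euclidean and matrix norms are spectral, unless a subscript is shown.

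## 2. The exact conjugate gradient method

Put $y_i:=p_i/\|r_i\|^2$, and write $N:=(y,Ay)$. Then $a_ip_i=y_i/N_i$, and one step of (3) is the composition of the two maps

$$(r,y)\mapsto\Big(r-\frac{Ay}{N},\ y\Big),\qquad (r,y)\mapsto\Big(r,\ y+\frac{r}{\|r\|^2}\Big). \tag{4}$$

We call a pair *whole* if the first map is to be applied next, and *half* if the second is. Thus $(r_i,y_i)$ is whole and $(r_{i+1},y_i)$ is half. Define

$$\begin{aligned}
\eta&:=(r,y)-1, & Q&:=\|r\|^2N-(r,Ay) &&\text{for a whole pair},\\
\eta&:=(r,y), & Q&:=\|r\|^2N+(r,Ay) &&\text{for a half pair}.
\end{aligned}$$

For $t\ge0$ let $R:=(A+tI)^{-1}$. For either kind of pair put

$$\begin{gathered}
\alpha:=(r,Rr),\qquad \sigma:=(r,Ry),\qquad \gamma:=(y,ARy),\\
J_t:=\alpha\gamma+t\sigma^2-(1+2\eta)\sigma .
\end{gathered} \tag{5}$$

THEOREM 1. *Wherever they are defined, both maps* (4) *preserve $\eta$, $Q$ and every $J_t$. All these quantities vanish at the initial pair $(r_0,r_0/\|r_0\|^2)$.*

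*Proof.* The first map lowers $(r,y)$ by one and the second raises it by one. So $\eta$ is preserved.

The first map adds $-2(r,Ay)+\|Ay\|^2/N$ to $\|r\|^2N$ and adds $-\|Ay\|^2/N$ to $(r,Ay)$. The second adds $2(r,Ay)+(r,Ar)/\|r\|^2$ to $\|r\|^2N$ and adds $(r,Ar)/\|r\|^2$ to $(r,Ay)$. So $Q$ is preserved.

For $J_t$ we use $AR=I-tR$. The first map leaves $\gamma$ fixed and produces the increments

$$\Delta\sigma=-\frac{\gamma}{N},\qquad \Delta\alpha=-\frac{1+2\eta-2t\sigma}{N}-\frac{t\gamma}{N^2}.$$

The second leaves $\alpha$ fixed and, with $d:=\|r\|^{-2}$, produces

$$\Delta\sigma=d\alpha,\qquad \Delta\gamma=d(1+2\eta-2t\sigma)-td^2\alpha .$$

In both cases $\Delta(\alpha\gamma)=(1+2\eta-2t\sigma)\Delta\sigma-t(\Delta\sigma)^2$, which means $\Delta J_t=0$.

At the initial pair clearly $\eta=Q=0$. Also $\sigma=d\alpha$ and $\gamma=d-td^2\alpha$, so $J_t=0$. ■

The quantities $J_t$ resemble the first integrals of the discrete Neumann system (cf. Moser and Veselov [8]), but we use nothing from that theory. They govern the norms

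$$\|e\|_t:=(e,ARe)^{1/2}.$$

Note that $\|e\|_0=\|e\|$ and that $t\|e\|_t^2\to(e,Ae)$ as $t\to\infty$. The next theorem is the model for the perturbed case.

THEOREM 2. *The exact CG satisfies* (1)*, and $\|e_{i+1}\|_t<\|e_i\|_t$ for all $t\ge0$ as long as $r_i\neq0$.*

*Proof.* Let $\sigma$ and $\sigma'$ belong to $(r_i,y_i)$ and $(r_{i+1},y_i)$. Since $e_i-e_{i+1}=y_i/N_i$, we have

$$\|e_i\|_t^2-\|e_{i+1}\|_t^2=(\sigma+\sigma')/N_i .$$

By Theorem 1, $\sigma=\alpha\gamma+t\sigma^2>0$, and likewise $\sigma'\ge0$. For $t=0$ these relations read $\sigma=F_i\|y_i\|^2$ and $\sigma'=F_{i+1}\|y_i\|^2$, which gives (1). ■

## 3. The perturbed conjugate gradient method

From now on $x_i,r_i,p_i,a_i,b_i$ are the computed quantities. All other quantities, such as $e_i,F_i,w_i,y_i,N_i$, are defined from them exactly.

### 3.1. Notations, definitions and conventions

**Rounding errors.** A vector addition or subtraction, a product of a scalar and a vector, and a scalar division each have relative error at most $\varepsilon$ in norm. Furthermore,

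$$\|\mathrm{fl}(Ax)-Ax\|\le\varepsilon C_1\|A\|\|x\|,\qquad |\mathrm{fl}((x,y))-(x,y)|\le\varepsilon C_2\|x\|\|y\|. \tag{6}$$

We put $u:=\varepsilon(1+C_1+C_2)$. The dimension enters only through $C_1$ and $C_2$.

**Constants.** Both $f=O(g)$ and $|f|\lesssim g$ mean that $|f|\le Cg$ with a numerical constant $C$. Such a constant does not depend on the system, on $x_0$, on the machine, on the step or on $t$. These are inequalities in which no higher order terms have been dropped. Throughout Section 3 we assume $u\le u_0$, where $u_0$ is a sufficiently small numerical constant, and we exclude the trivial case $X=0$.

**Normalization.** The error relations are homogeneous. In the remainder of this subsection, and in the lemmas and proofs of Subsections 3.2 and 3.3, we therefore take $\|A\|=1$. Then $\|A^{-1}\|=\kappa$ and $w_i\ge1$. We write

$$\begin{gathered}
s_i:=a_i\|r_i\|^2,\qquad d_i:=\|r_i\|^{-2},\qquad \omega_i:=\frac{\|r_i\|^2}{\|p_i\|}=\frac1{\|y_i\|},\\
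W_i:=\sum_{j\le i}w_j,\qquad Y_i:=\Big(\sum_{j\le i}d_j\Big)^{1/2},\qquad Y_{-1}:=0.
\end{gathered}$$

Thus $a_ip_i=s_iy_i$, $w_i=\|y_i\|^2/N_i$ and $W_i\ge i+1$.

**One computed step.** The computed denominator of $a_i$ is $(p_i,Ap_i)+O(u\|p_i\|^2)$. If $uw_i$ is small enough, it is positive and

$$s_iN_i=1+O(uw_i). \tag{7}$$

Since $b_i=(1+O(u))\|r_{i+1}\|^2/\|r_i\|^2$, the three updates have the form

$$\begin{aligned}
r_{i+1}&=r_i-s_iAy_i+f_i, & \|f_i\|&\lesssim u(\|r_i\|+s_i\|y_i\|),\\
y_{i+1}&=y_i+d_{i+1}r_{i+1}+g_i, & \|g_i\|&\lesssim u(\|y_i\|+\|r_{i+1}\|^{-1}),\\
x_{i+1}&=x_i+s_iy_i+h_i, & \|h_i\|&\lesssim u(\|x_i\|+s_i\|y_i\|).
\end{aligned} \tag{8}$$

Statements about $y_{i+1}$ always presuppose $r_{i+1}\ne0$.

### 3.2. The basic theorem

We first show that the drift of the conserved quantities is controlled by $uW_i$.

LEMMA 1. *There is a numerical constant $\mu>0$ with the following property. Suppose that $r_i,p_i$ have been computed and are nonzero for $i\le k$, and that $uW_k\le\mu$. Then for $i\le k$*

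$$(r_{i+1},y_i)=O(uW_i),\qquad (r_{i+1},y_{i+1})=1+O(uW_i), \tag{9}$$

$$\|r_i\|^2N_i\le2,\qquad \|f_i\|\lesssim us_i\|y_i\|,\qquad \|g_i\|\|r_{i+1}\|\lesssim uw_i,\qquad \|g_i\|\lesssim uY_{i+1}, \tag{10}$$

$$\|y_{i+1}\|^2-\|y_i\|^2-d_{i+1}=O(uW_id_{i+1}+uY_{i+1}^2),\qquad \tfrac12Y_{i+1}\le\|y_{i+1}\|\le2Y_{i+1}. \tag{11}$$

*Proof.* We show by induction that step $i$ changes $\eta$ and $Q$ by $O(uw_i)$ in each of its halves. Both vanish initially, so for small $\mu$ we have $|Q|\le\frac12$ at every pair reached. Since $|(r,Ay)|\le\|r\|N^{1/2}$, this bound on $Q$ implies $\|r\|^2N\le2$.

In particular $\|r_i\|\le\sqrt2\,\|y_i\|/N_i$. With (7) and (8) this gives the bound for $f_i$. The vector $r_{i+1}$ differs from the result of the first map (4) by

$$(1-s_iN_i)\frac{Ay_i}{N_i}+f_i,\qquad\text{where}\quad |1-s_iN_i|+\|f_i\|\|y_i\|\lesssim uw_i . \tag{12}$$

This perturbation changes $\eta$ by $O(uw_i)$. It also changes the vector $v:=N_i^{1/2}r$ by $O(uw_i)$. Before the perturbation $\|v\|\le\sqrt2+1$. Moreover $Q=\|v\|^2+(v,Ay_i)/N_i^{1/2}$ and $\|Ay_i\|\le N_i^{1/2}$. So $Q$ changes by $O(uw_i)$.

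It follows that $\|r_{i+1}\|^2\|y_i\|^2\le2w_i$, and hence $\|g_i\|\|r_{i+1}\|\lesssim uw_i$. Therefore $g_i$ changes both $\eta$ and the vector $v':=\|r_{i+1}\|A^{1/2}y$ by $O(uw_i)$. Before this perturbation $\|v'\|\le\sqrt2+1$, and now $Q=\|v'\|^2-(v',A^{1/2}r_{i+1})/\|r_{i+1}\|$. So $Q$ again changes by $O(uw_i)$. This completes the induction and proves (9).

By (9),

$$\|y_i+d_{i+1}r_{i+1}\|^2=\|y_i\|^2+d_{i+1}(1+O(uW_i)).$$

Adding $g_i$ multiplies this number by $1+O(u)$. Since $i+1\le W_i$, iteration gives $\|y_{i+1}\|^2=Y_{i+1}^2(1+O(uW_i))$. The remaining assertions follow. ■

LEMMA 2. *Let $\kappa_t:=\|R\|=(t+\kappa^{-1})^{-1}$. If $\mu$ is small enough, then under the hypotheses of Lemma* 1 *we have $J_t=O(\kappa_tuW_i)$ at both $(r_i,y_i)$ and $(r_{i+1},y_i)$, for all $i\le k$ and $t\ge0$.*

*Proof.* Put $S:=(\alpha\gamma)^{1/2}$. Consider a pair with $|\eta|\le1$ and $|J_t|\le\kappa_t$. Since $\sigma^2\le\alpha\,(y,Ry)\le\kappa S^2$, we have

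$$\sigma^2/\kappa_t\le S^2+t\sigma^2\le3|\sigma|+\kappa_t .$$

Hence $|\sigma|\lesssim\kappa_t$ and $S\lesssim\kappa_t^{1/2}$.

Let $|\xi|\lesssim1$ and consider three perturbations:

- adding to $r$ a vector $f$ with $\|f\|\|y\|\le|\xi|$;
- adding to $y$ a vector $g$ with $\|g\|\|r\|\le|\xi|$;
- adding $\xi Ay/N$ to $r$.

Each changes $\eta$ by at most $|\xi|$, $\sigma$ by at most $\kappa_t|\xi|$, and $S$ by at most $\kappa_t^{1/2}|\xi|$. For the first two this follows from $\|AR\|\le1$ and $\|R\|=\kappa_t$. For the third it follows from $(Ay,RAy)\le N$ and $\gamma\le\kappa_tN$. Because $t\kappa_t\le1$, such perturbations change $J_t$ by $O(\kappa_t|\xi|)$.

By (10) and (12), step $i$ consists of the maps (4) and perturbations of these kinds with $\xi=O(uw_i)$. The assertion now follows by induction from Theorem 1. For small $\mu$ the conditions $|\eta|\le1$ and $|J_t|\le\kappa_t$ persist. ■

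It remains to bound $W_i$ and to relate the recursive residuals to the actual errors. Both are done by a perturbed version of the relation $(e_i,y_i)=F_i\|y_i\|^2$ from the proof of Theorem 2.

THEOREM 3. *There is a numerical constant $K$ such that the following holds for every symmetric positive definite $A$, all $b,x_0$, and $u\le u_0$. The perturbed CG reaches, without breakdown, a first index $m$ with*

$$\|r_m\|^2\le K\delta\|A\|X\,\|p_m\| . \tag{13}$$

*For all $i<m$,*

$$\begin{gathered}
\|e_i\|^2-\|e_{i+1}\|^2=w_i(F_i+F_{i+1}+\theta_i),\\
|\theta_i|\lesssim\delta\|A\|X\,\min(X,\ \|A^{-1}\|\omega_i).
\end{gathered} \tag{14}$$

*Moreover,*

$$m\lesssim\min(\delta^{-1/2},\ \kappa^{1/2}\ell), \tag{15}$$

$$F_i\lesssim\frac{\|A\|X^2}{(i+1)^2}\quad(i\le m),\qquad F_m\lesssim\min(\delta,\ \delta^2\kappa)\|A\|X^2 . \tag{16}$$

*Proof.* Put $\tau:=\delta X$. For $i<m$ we have $\tau\|y_i\|<1/K$. Until $K\ge1$ is fixed at the end of part (c), the implied constants do not depend on it. We set aside the errors $h_i$ by defining

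$$\begin{gathered}
z_i:=e_0-\sum_{j<i}s_jy_j,\qquad E_i:=(z_i,Az_i),\qquad G_i:=r_i-Az_i,\\
M_i:=E_i\|y_i\|^2-(z_i,y_i),\qquad Z_i:=\|z_i\|+E_i\|y_i\|,\qquad B_i:=\min(X,\kappa\omega_i).
\end{gathered}$$

Then $\|G_0\|\lesssim uX$ and $G_{i+1}=G_i+f_i$. Also $Y_0=\|y_0\|\ge1/(2X)$.

We take $\mu\le\frac14$ so small that Lemmas 1 and 2 hold, that the $O$-terms in (7) and (9) are at most $\frac14$ in modulus, and that the inequality in (19) below holds. We prove by induction that for every $k<m$

$$uW_k\le\mu,\qquad \|G_k\|\|y_k\|\le\mu,\qquad Z_k\le11B_k . \tag{17}$$

By (7) and (11) this also excludes breakdown.

One observation will be used twice. If $(r_k,y_k)\ge\frac34$ and the last two inequalities of (17) hold, then $(Az_k,y_k)\ge\frac12$. The Schwarz inequality gives $E_kN_k\ge\frac14$, and so

$$w_k\le4E_k\|y_k\|^2\le44X\|y_k\|. \tag{18}$$

For $k=0$ the second inequality of (17) holds if $K$ is large. Then $\|Az_0\|\le2\|r_0\|$, so $Z_0\le3\|z_0\|\le6B_0$. The first inequality follows from (18). Now assume (17) up to the index $k$.

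(a) *Sums over the steps.* For $i\le k$, (7) and (9) give

$$\begin{aligned}
E_i-E_{i+1}&=2s_i(r_i-G_i,y_i)-s_i^2N_i\\
&=s_i\big(1+O(uW_i+\|G_i\|\|y_i\|)\big)\ \ge\ s_i/2 .
\end{aligned} \tag{19}$$

Summation by parts therefore yields, for $\nu\ge1$,

$$\sum_{j\le i}s_jY_j^\nu\le2\sum_{j\le i}E_j(Y_j^\nu-Y_{j-1}^\nu)\le2\nu\sum_{j\le i}E_jY_j^{\nu-1}(Y_j-Y_{j-1}).$$

By (17) and (11), $E_jY_j\lesssim\min(X,\kappa/Y_j)$. Also $Y_i/Y_0\le4/\delta$. Taking $\nu=1,\frac32,2,3$ we obtain

$$\begin{aligned}
\sum_{j\le i}s_jY_j&\lesssim X\ell, &\qquad \sum_{j\le i}s_jY_j^{3/2}&\lesssim XY_i^{1/2},\\
\sum_{j\le i}s_jY_j^2&\lesssim XY_i, & \sum_{j\le i}s_jY_j^3&\lesssim\min(XY_i^2,\ \kappa Y_i).
\end{aligned} \tag{20}$$

Since $w_j\lesssim s_jY_j^2$ and $\|f_j\|\lesssim us_jY_j$, it follows that

$$uW_i\lesssim uXY_i\le\tau Y_i\quad(i\le k),\qquad \|G_i\|\lesssim\tau\quad(i\le k+1). \tag{21}$$

(b) *The defect $M_i$.* We have $M_0=-d_0(z_0,G_0)$, and (8) gives the identity

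$$\begin{aligned}
M_{j+1}-M_j={}&\|y_j\|^2(E_{j+1}-E_j+s_j)+E_{j+1}\big(\|y_{j+1}\|^2-\|y_j\|^2-d_{j+1}\big)\\
&-d_{j+1}(z_{j+1},G_{j+1})-(z_{j+1},g_j).
\end{aligned}$$

Insert (10), (11), (19) and (21). For $i\le k+1$ with $r_i\neq0$ we find

$$|M_i|\lesssim\tau\sum_{j<i}s_jY_j^3+\sum_{j\le i}(\tau d_j+uY_j)Z_j .$$

The first term is $O(\tau Y_i^2B_i)$ by (20). For $j<i$ we may use $Z_j\le11B_j$. From $d_j\le2Y_j(Y_j-Y_{j-1})$ we get $\sum_{j<i}d_jB_j\lesssim Y_i^2B_i$. Furthermore $Y_jB_j\lesssim Y_iB_i$, and $ui\le uW_{i-1}\lesssim\tau Y_i$ for $i\ge1$. For the term $j=i$ we use $d_i\le Y_i^2$ and $u\le2\tau Y_i$. Altogether,

$$|M_i|\lesssim\tau\|y_i\|^2(B_i+Z_i). \tag{22}$$

In particular $|M_i|\lesssim\tau\|y_i\|^2B_i$ for $i\le k$.

(c) *The induction step.* By the definition of $M_i$,

$$\|z_i\|^2-\|z_{i+1}\|^2=s_i\|y_i\|^2(2E_i-s_i)-2s_iM_i . \tag{23}$$

The first term on the right is nonnegative by (19). By (20) and (22),

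$$\sum_{i\le k}s_i|M_i|\lesssim\tau X^2Y_k\lesssim X^2/K.$$

For large $K$ this gives

$$\|z_{k+1}\|\le2X . \tag{24}$$

Suppose that $k+1<m$, and omit this index. From $E\|y\|\le\|z\|+|M|/\|y\|$ and (22) we get

$$Z\le2\|z\|+O(1/K)(B+Z).$$

So $Z\le3\|z\|+B$ for large $K$. With (24) this gives $Z\le7X$. Since $\|z\|^2\le\kappa E\le\kappa\omega Z$, it also gives $Z\le3(\kappa\omega Z)^{1/2}+\kappa\omega$, whence $Z\le11\kappa\omega$. This proves the third inequality of (17) at $k+1$.

By (21), $\|G_{k+1}\|\|y_{k+1}\|\lesssim1/K$, which gives the second. Then (18) applies, and with (21) it gives $uW_{k+1}\lesssim1/K$. We now fix $K$ large enough for all these requirements. The induction is complete.

(d) *The number of steps.* For $j<m$, (7) and (10) give $s_jd_j\ge\frac13$. By the Schwarz inequality and (20), for $i<m$,

$$(i+1)^2\le3\sum_{j\le i}s_jY_j^{3/2}\ \sum_{j\le i}d_jY_j^{-3/2}\lesssim XY_i . \tag{25}$$

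As $XY_i\lesssim1/\delta$, the index $m$ is finite and $m\lesssim\delta^{-1/2}$.

For $i<m$ we also have

$$E_i\ge s_i/2\gtrsim\omega_i^2\ge\tau^2 . \tag{26}$$

Hence, if $m\ge1$, (19) gives

$$\sum_{i<m}\frac{s_i}{E_i}\le2+2\log\frac{E_0}{E_{m-1}}\lesssim\ell,\qquad \sum_{i<m}\frac{d_i}{Y_i^2}\le1+2\log\frac{Y_{m-1}}{Y_0}\lesssim\ell . \tag{27}$$

By (17), $E_iY_i^2\lesssim\kappa$. So the product of the $i$-th terms of these two sums is $\gtrsim1/\kappa$. The Schwarz inequality now gives $m\lesssim\kappa^{1/2}\ell$, which completes (15).

Next we show that

$$E_m\lesssim\min(\tau X,\ \kappa\tau^2). \tag{28}$$

If $\|r_m\|\le4K\tau$, which includes the case $m=0$, then $\|Az_m\|\lesssim\tau$, and (28) follows from $\|z_m\|\le2X$. Otherwise $d_m<(4K\tau)^{-2}$, while $Y_m^2\ge(2K\tau)^{-2}$ by (11) and (13). Then $Y_{m-1}\gtrsim1/\tau$, and (28) follows from $E_m\le E_{m-1}\le11B_{m-1}\omega_{m-1}$.

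(e) *The computed iterates.* We have $e_i=z_i-H_i$ with $H_i:=\sum_{j<i}h_j$. For $i<m$,

$$\|x_i\|\le3X+\|H_i\|,\qquad s_i\|y_i\|\le2E_i\|y_i\|\lesssim B_i\le X .$$

Since $um\lesssim1$, (8) gives $\|h_i\|\lesssim uX$. Thus $\|H_i\|$ and $\|H_{i+1}\|$ are $O(D_i)$, where $D_i:=(i+1)uX$. By (15) and (25),

$$D_i\lesssim\kappa^{1/2}\tau,\qquad D_i\lesssim uX(X\|y_i\|)^{1/2}\le u^{1/2}X . \tag{29}$$

We combine this with $E_i\lesssim\min(X\omega_i,\kappa\omega_i^2)$, with (26), and with $\tau\le\min(X,\omega_i)\le B_i$. The result is

$$D_i^2+D_iE_i^{1/2}+D_i\omega_i\lesssim\tau B_i,\qquad D_i\lesssim B_i . \tag{30}$$

Consequently

$$F_i=E_i+O(\tau B_i),\qquad F_{i+1}=E_{i+1}+O(\tau B_i). \tag{31}$$

The vectors $e_i$, $s_iy_i$ and $h_i$ all have norm $O(B_i)$. Hence

$$\|e_i\|^2-\|e_{i+1}\|^2=\|z_i\|^2-\|z_{i+1}\|^2-2s_i(H_i,y_i)+O(uXB_i).$$

Here $s_i|(H_i,y_i)|\lesssim w_iD_i\omega_i\lesssim w_i\tau B_i$. In (23) we use

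$$\begin{gathered}
s_iM_i=O(w_i\tau B_i),\qquad s_i=E_i-E_{i+1}+O(\tau B_i),\\
s_i\|y_i\|^2=w_i\big(1+O(\tau\|y_i\|)\big).
\end{gathered}$$

These follow from (22), (19) and (7), together with (21). Since $E_i\|y_i\|\lesssim B_i$, we arrive at

$$\|e_i\|^2-\|e_{i+1}\|^2=w_i\big(E_i+E_{i+1}+O(\tau B_i)\big). \tag{32}$$

By (31) this is (14).

Finally, (16) follows from (28) if $m=0$. Otherwise (17) and (25) give $E_{i+1}\le E_i\lesssim X^2/(i+1)^2$ for $i<m$. By (29), $\|H_i\|^2\lesssim\min(uX^2,\kappa\tau^2)$ for $i\le m$. Together with (15) and (28) this proves (16). ■

### 3.3. Monotonicity of the error

The first consequence is the counterpart for CG of Proposition 4 in [2]. Recall the level $\Lambda$ from (2).

PROPOSITION 1. *There is a numerical constant $K_1$ with the following property. Under the hypotheses of Theorem* 3*, there is a first index $k$ with $F_k^{1/2}\le K_1\Lambda$, and $k\le m$. For every $i<k$,*

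$$\|e_i\|^2-\|e_{i+1}\|^2=w_i(F_i+F_{i+1})\big(1+O(\Lambda/F_i^{1/2})\big) \tag{33}$$

*and*

$$\frac{\|e_{i+1}\|^2}{\|e_i\|^2}\le1-\frac1{2\kappa}. \tag{34}$$

*Proof.* By (16), $F_m^{1/2}\lesssim\Lambda$. So $k\le m$ if $K_1\ge1$ is large enough. Let $i<k$.

If $\Lambda=\delta^{1/2}X$, then (14) gives $|\theta_i|\lesssim\Lambda^2\le\Lambda F_i^{1/2}$. If $\Lambda=\kappa\tau$, then (26) and (29) give

$$\omega_i\lesssim E_i^{1/2}\le F_i^{1/2}+O(\kappa^{1/2}\tau)\lesssim F_i^{1/2},$$

and again $|\theta_i|\lesssim\Lambda F_i^{1/2}$. This proves (33).

For large $K_1$ the right-hand side of (33) is at least $F_i/2\ge\|e_i\|^2/(2\kappa)$. ■

Below the level $\Lambda$ the error may increase, but only by a small total amount.

PROPOSITION 2. *Under the hypotheses of Theorem* 3 *we have $\|e_m\|\lesssim\delta\kappa X$ and*

$$\sum_{i<m}\max\big(0,\ \|e_{i+1}\|^2-\|e_i\|^2\big)\lesssim\ell\,(\delta\kappa X)^2 .$$

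*Proof.* The first assertion follows from (16) and $\|e_m\|^2\le\kappa F_m$. By (32) there is a numerical constant $C$ such that

$$\|e_{i+1}\|^2-\|e_i\|^2\le w_i(C\kappa\tau\omega_i-E_i)\le\frac{w_i(C\kappa\tau\omega_i)^2}{4E_i}\lesssim(\kappa\tau)^2\,\frac{s_i}{E_i}.$$

In the last step we used $w_i\omega_i^2=1/N_i$. Now apply (27). ■

We turn to norms between the error and the natural error. Let

$$\varphi(\lambda)=\varphi_0+\varphi_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,d\rho(t), \tag{35}$$

where $\varphi_0,\varphi_1\ge0$ and $\rho$ is a nonnegative measure for which the integral converges. This class contains $\lambda^{2\nu}$ for $0\le\nu\le\frac12$. For $0<\nu<\frac12$ one takes $d\rho$ proportional to $t^{2\nu-1}dt$.

THEOREM 4. *There are numerical constants $K_2$ and $c>0$ with the following property. Under the hypotheses of Theorem* 3*, let $i$ precede the first index $k$ with $F_k^{1/2}\le K_2\delta\kappa\|A\|^{1/2}X$. Then for every $\varphi$ of the form* (35)

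$$(e_{i+1},\varphi(A)e_{i+1})\le\Big(1-\frac c\kappa\Big)(e_i,\varphi(A)e_i).$$

*Proof.* It suffices to prove the inequality for $\|\cdot\|_t^2$, uniformly in $t\ge0$. The general case follows by integration and by letting $t\to\infty$.

Write $T:=K_2$, which will be taken large. Then $i<m$ by (16). We omit the index $i$. The quantities (5) and $S=(\alpha\gamma)^{1/2}$ refer to $(r_i,y_i)$, and $\sigma':=(r_{i+1},Ry_i)$.

We have $r-Ae=G+AH$, where $\|G\|\lesssim\tau$ and $\|H\|\lesssim\kappa^{1/2}\tau$. As $F^{1/2}>T\kappa\tau$, it follows that $\|A^{-1/2}r\|\ge T\kappa\tau/2$. The eigenvalues of $AR$ lie between $\kappa_t/\kappa$ and $\kappa_t$. Therefore

$$\alpha^{1/2}\ge\tfrac12T\tau(\kappa\kappa_t)^{1/2},\qquad S\ge\tfrac12T\tau\kappa_t\|y\| . \tag{36}$$

By Lemma 2, (21) and (36), $J_t=O(S/T)$ at both pairs of the step. The numbers $(f,Ry)$ and $(G,Ry)$ are $O(\tau\kappa_t\|y\|)$, and $|(H,ARy)|\le\kappa_t^{1/2}\|H\|\gamma^{1/2}$. By (36) all three are $O(S/T)$. Since $\sigma'=\sigma-s\gamma+(f,Ry)$, we obtain

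$$\|e\|_t^2-\|e-sy\|_t^2=s\big(2(Ae,Ry)-s\gamma\big)=s\big(\sigma+\sigma'+O(S/T)\big). \tag{37}$$

At both pairs $|\eta|\le\frac14$. So (5) gives

$$\sigma'\ge-O(S/T),\qquad (1+2\eta)\sigma=S^2+t\sigma^2+O(S/T).$$

Moreover $\frac12\le(r,y)=(r,ARy)+t\sigma\le S+t\sigma$. Hence $S\ge\frac14$ or $t\sigma\ge\frac14$. In the second case $t\sigma^2\ge1/(16t)\gtrsim S$, because $S^2\le\|r\|^2N/t^2\le2/t^2$. In both cases $S^2+t\sigma^2\gtrsim S+S^2$. For large $T$ the quantity (37) is therefore $\gtrsim(S+S^2)/N$.

Next, $\gamma\ge N/(1+t)$. For $t\le1$ this gives $S^2/N\ge\alpha/2$. For $t\ge1$ we use $1/N\ge\|r\|^2/2\ge t\alpha/2$ and find

$$\frac SN\ge\Big(\frac{\alpha}{(1+t)N}\Big)^{1/2}\ge\frac\alpha2 .$$

Thus (37) is $\gtrsim\alpha$.

It remains to account for $h$. By (36),

$$\|e\|_t^2\le\kappa\|R^{1/2}Ae\|^2\le2\kappa\alpha,\qquad \|h\|_t\lesssim\kappa_t^{1/2}\tau\lesssim(\alpha/\kappa)^{1/2}/T .$$

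Passing from $e-sy$ to $e_{i+1}=e-sy-h$ therefore adds only $O(\alpha/T)$ to the squared norm. For large $T$ we conclude that

$$\|e_i\|_t^2-\|e_{i+1}\|_t^2\gtrsim\alpha\ge\|e_i\|_t^2/(2\kappa).\qquad ■$$

### 3.4. Sharpness of the level

Consider binary floating point arithmetic with rounding to nearest, so that the machine numbers in $[1,2)$ have spacing $2\varepsilon$. Inner products and matrix by vector products are formed in the standard way, each multiplication and addition being rounded.

Let $\lambda$ be a power of $\frac14$, let $\xi:=\varepsilon/(4\lambda)$ and let $\beta\in\{0,1\}$. Put

$$A:=\begin{pmatrix}1&1-\lambda&0\\1-\lambda&1&0\\0&0&\lambda/2\end{pmatrix}.$$

The vectors $v_1:=(1,-1,0)^T$, $v_2:=(1,1,0)^T$ and $v_3:=(0,0,1)^T$ are eigenvectors, with eigenvalues $\lambda$, $2-\lambda$ and $\lambda/2$. So $\kappa=4/\lambda-2$. Take

$$b:=(\tfrac32\lambda+\xi)v_1+\xi\lambda v_2,\qquad x_0:=(\tfrac32+2\xi)v_1-2\beta\xi\lambda^{-1/2}v_3 .$$

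PROPOSITION 3. *If $\zeta:=\lambda+\varepsilon/\lambda^2$ is below a numerical constant, then these data are machine numbers and the computed iterates satisfy*

$$\|e_2\|>\|e_1\|,\qquad F_0^{1/2}\ge F_1^{1/2}\gtrsim\varepsilon\kappa\|A\|^{1/2}X .$$

*For $\beta=0$ we have $\|e_2\|/\|e_1\|=2+O(\zeta)$. For $\beta=1$ we have $\|e_1\|\gtrsim\varepsilon\kappa^{3/2}X$.*

*Proof.* The numbers $2\xi$ and $\frac32\lambda$ are multiples of $2\varepsilon$. The nonzero entries of $b$ are multiples of $2\varepsilon\lambda$ with modulus in $[\lambda,2\lambda)$. So all data are machine numbers.

The product

$$(1-\lambda)(\tfrac32+2\xi)=\tfrac32+2\xi-\tfrac32\lambda-\tfrac12\varepsilon$$

is rounded to $\frac32+2\xi-\frac32\lambda$. Apart from this product and its negative, all operations that form $r_0$ are exact. Hence

$$\begin{aligned}
r_0&=\xi\,(v_1+\lambda v_2+\beta\lambda^{1/2}v_3),\\
e_0&=\xi\,\Big((\lambda^{-1}-2)v_1+\frac{\lambda}{2-\lambda}v_2+2\beta\lambda^{-1/2}v_3\Big).
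\end{aligned}$$

The computed $a_0$ has relative error $O(\varepsilon/\lambda)$, so

$$a_0=\frac{2+2\lambda^2+\beta^2\lambda}{2\lambda+2(2-\lambda)\lambda^2+\beta^2\lambda^2/2}\,\big(1+O(\varepsilon/\lambda)\big)=\lambda^{-1}-2+\tfrac14\beta^2+O(\zeta).$$

In the next formulas, $\approx$ allows an absolute error $O(\zeta)$ in scalars and in the coefficients of $v_1,v_2$, and a relative error $O(\zeta)$ in the coefficient of $v_3$. Rounding the first two entries of $x_1$ and $x_2$ causes errors $O(\varepsilon)=O(\lambda\xi)$, which are within this allowance. We find successively

$$\begin{gathered}
e_1/\xi\approx-\tfrac14\beta^2v_1-v_2+\beta\lambda^{-1/2}v_3,\qquad r_1/\xi\approx-2v_2+\tfrac12\beta\lambda^{1/2}v_3,\\
b_0\approx4,\qquad p_1/\xi\approx4v_1-2v_2+\tfrac92\beta\lambda^{1/2}v_3,\qquad a_1\approx\tfrac12,\\
(x_2-x_1)/\xi\approx2v_1-v_2+\tfrac94\beta\lambda^{1/2}v_3 .
\end{gathered}$$

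For the last relation, note that the third entry of $x_2$ is rounded by $O(\varepsilon\beta\xi\lambda^{-1/2})$, which is a relative error $O(\varepsilon/\lambda)$ in the difference. It follows that

$$\|e_2\|^2-\|e_1\|^2=\|x_2-x_1\|^2-2(e_1,x_2-x_1)=\xi^2\big(6-\tfrac52\beta^2+O(\zeta)\big)>0 .$$

Furthermore $F_1=\xi^2(4+\frac12\beta^2+O(\zeta))$ and $F_0\ge\xi^2/\lambda$. Also $X=3\sqrt2+O(\zeta)$ and $\xi\ge\varepsilon\kappa/16$. Finally, $\|e_1\|^2=\xi^2(2+O(\zeta))$ for $\beta=0$, and $\|e_1\|\gtrsim\xi\lambda^{-1/2}$ for $\beta=1$. ■

Up to bounded factors, these examples cover all $\kappa$ between a constant and a constant multiple of $\varepsilon^{-1/2}$. For larger $\kappa$, take the smallest admissible $\lambda$ and append a fourth, uncoupled equation with an arbitrarily small positive diagonal entry, zero right-hand side and zero initial value. The computation is unchanged, and the error increases while the natural error is of order $\varepsilon^{1/2}\|A\|^{1/2}X$. Thus both branches of (2) are attained, apart from the logarithm.

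## 4. Final remarks

1. The example explains the difference between CG and the gradient method. Rounding errors in the residual displace the limit of the iteration along eigenvectors with small eigenvalues. The gradient method moves along such a vector only in proportion to the corresponding component of the present residual. In CG the direction $p_1$ inherits a large component along $v_1$ from $p_0$, although $r_1$ has almost none.

2. Bounds for the gap between recursive and true residuals usually contain the number of steps (cf. [4]). It is absent from (14) for two reasons. The first sum in (20) bounds the length of the whole path of the iterates by $O(X\ell)$. The errors $h_i$ do accumulate, but by (15) and (25) the convergence is fast enough to absorb them. In particular the bound $F_i\lesssim\|A\|X^2/(i+1)^2$, which is classical for the exact method, holds for the computed iterates up to step $m$, whatever the value of $\kappa$.

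3. Relation (33) justifies, above the level $\Lambda$, the identity on which the estimate of $\|e_i\|$ in [11] rests. An upper bound is also available. For $\|A\|=1$ and $i<m$, (17) and (22) give
$$E_i\|y_i\|^2\le(\kappa E_i)^{1/2}\|y_i\|+O(\kappa\tau\|y_i\|).$$
Solving for $E_i^{1/2}$ and using (29), we obtain for general $A$
$$F_i^{1/2}\le\|A^{-1}\|^{1/2}\Big(\frac{\|r_i\|^2}{\|p_i\|}+O(\delta\|A\|X)\Big)\qquad(i<m).$$
Without the $O$-term this is the exact arithmetic bound of Meurant and Tichý [6].

4. We have not evaluated the numerical constants, and we do not know to what extent the logarithms are necessary. Nothing is asserted about the iterates after step $m$. The analysis applies to the recurrences (3); preconditioned variants and variants that recompute the residual are not covered.
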